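\documentclass[twocolumn,amsmath,amssymb,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Psp}{\Pi_{\mathrm{sp}}}

\begin{document}

\title{\textbf{Detectable quotients of general modular graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which part of the module graph of a sparse stochastic block model can be seen once the model is detectable. We prove that the visible part is an equitable partition, and that its quotient can be estimated consistently when the numbers of clusters and cells are given. This holds at all but finitely many average degrees, along any sequence of graph sizes on which the optimal correlations converge. When the clusters have equal expected degrees, the partition is at least as fine as color refinement started from the eigenvectors above the Kesten--Stigum threshold. If this refinement ends in singletons, the entire model can be learned in polynomial time. For generic affinity matrices, one eigenvalue above the threshold is enough.
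\end{abstract}

\maketitle

\section{Introduction}
A modular structure reported by an algorithm deserves interpretation only to the extent that the graph carries information about it. The standard setting for this issue is the stochastic block model \cite{Holland} with bounded average degree. Its detectability threshold was predicted from belief propagation (BP) \cite{Decelle} and has been the subject of many rigorous studies \cite{MNS15,Massoulie,MNS18,BLM,AS18,Banks,MSS}.

Kawamoto and Kabashima \cite{KK} described a general pattern by a \textit{module graph} $W$, whose vertices are the $q$ clusters and whose edges mark the densely connected pairs. For an $a$-regular $W$ and average degree $c$, they found that the uninformative fixed point of BP is unstable when the noise $\epsilon$ is below
\begin{align}
\epsilon^{\ast}=\frac{|\lambda_2|\sqrt c-a}{|\lambda_2|\sqrt c-a+q}, \label{KK}
\end{align}
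where $\lambda_2$ is the second eigenvalue of $W$ in magnitude. This is the Kesten--Stigum threshold of the model. They related it to the hierarchy of the clusters through the sparsest cut of $W$. Their inference takes $W$ as known, and Eq.~(\ref{KK}) tells us when \textit{something} is detected. We ask what is detected. Is it only the top of the hierarchy, or can the module graph itself be read from the data?

Linear analysis suggests that the pattern appears one eigenvector at a time, each at its own threshold. Spectral methods behave in this way \cite{BLM,DM}, and detection in stages has been discussed for nested and minority communities \cite{PeelSchaub,LiPeel}. Results on parameter learning have a similar form. Cycle counts estimate the eigenvalues above the threshold, which suffices for the symmetric model \cite{MNS15,AS18}. General parameters can be learned when the signal is large \cite{AS15}, and the sparse case is listed as open in Ref.~\cite{Abbe}. The strongest result that we know is due to Abbe, Li, and Sly \cite{ALS}. It applies to graphons, and it estimates the projection of the affinity matrix onto the eigenvectors above the threshold.

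In this paper, we show that the units of detection are \textit{equitable partitions} of the module graph. Theorem~\ref{main} proves this for every affinity matrix, apart from at most $q-1$ values of $c$ and after passing to a subsequence of graph sizes. Theorem~\ref{poly} needs no subsequence for its algorithmic part. It learns the full affinity matrix in polynomial time, including the eigenvalues below the threshold, whenever color refinement of the spectral information ends in singletons. Theorem~\ref{prime} concerns patterns with no nontrivial equitable partition respected by their symmetries, which is the generic case. They have a single transition, from a phase that cannot be reliably told from a uniform random graph to one in which the whole pattern can be learned.

\section{Stochastic block model}
Each of $N$ vertices receives an independent label $\sigma_i\in\{1,\dots,q\}$ with law $\gamma>0$, and $V_x$ is the set of vertices with label $x$. Given the labels, the pairs are joined independently with probabilities
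\begin{align}
\omega_{\sigma_i\sigma_j}=\frac cN K_{\sigma_i\sigma_j},\qquad \gamma^{\top}K\gamma=1,
\end{align}
where $K$ is symmetric and nonnegative. We call the resulting graph $G$. All parameters are fixed as $N\to\infty$.

The matrix $M_{xy}=K_{xy}\gamma_y$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_x\gamma_xf(x)g(x)$. The model is \textit{regular} if $M1=1$, i.e., if the clusters have equal expected degrees. In that case, $\nu_j$ and $f_j$ denote the eigenvalues and orthonormal eigenvectors of $M$ on the functions of mean zero, and $\nu=\max_j|\nu_j|$.

A general modular graph has $K\propto(1-\epsilon)W+\epsilon11^{\top}$ with $0\le\epsilon<1$. Whenever we speak of $W$, we take it nonconstant and take $\gamma$ uniform. If $W$ is $a$-regular, then
\begin{align}
\nu_j=\frac{(1-\epsilon)\lambda_j}{(1-\epsilon)a+\epsilon q},
\end{align}
and $\epsilon<\epsilon^{\ast}$ is the condition $c\nu^2>1$.

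\subsection{Hidden and visible functions}
An \textit{estimator} is a rule, possibly randomized, that assigns a vertex set $S$ to $G$. Its \textit{profile} is the function $\rho_S(x)=|S\cap V_x|/|V_x|$. For $f\in\mathbb R^q$, the optimal correlation is
\begin{align}
\alpha_N(f,c)=\max_{\text{estimators}}\E\Big|\frac1N\sum_{i\in S}f(\sigma_i)\Big|. \label{alpha}
\end{align}
The quantity inside the absolute value is $\langle f,\rho_S\rangle+o(1)$ in probability. The function $\alpha_N$ is a seminorm in $f$, bounded by $\|f\|_\infty$. It is nondecreasing in $c$, because edges can be deleted at random.

We call a sequence of sizes $N$ \textit{convergent} if $\alpha_N(f,c)$ has a limit along it for all $f$ and $c$. By Helly's theorem, every sequence has a convergent subsequence. Along a convergent sequence, we say that $f$ is \textit{hidden} if $\alpha_N(f,c)\to0$. The hidden functions form a linear space, and its orthogonal complement $U(c)$ is the \textit{visible space}. For every estimator,
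\begin{align}
\mathrm{dist}\big(\rho_S,U(c)\big)\to0\quad\text{in probability.} \label{inU}
\end{align}

The space $U(c)$ contains the constants and grows with $c$. The model is \textit{detectable} if $\dim U(c)>1$. We call $c$ \textit{exceptional} if $U(c')\ne U(c)$ for all $c'<c$. There are at most $q-1$ exceptional values.

\subsection{Equitable partitions}
For a partition $\Pi$ of the clusters into cells, let $F(\Pi)$ be the space of functions that are constant on each cell. The partition is \textit{equitable} if $MF(\Pi)\subseteq F(\Pi)$. For a module graph this is the usual notion \cite{GodsilRoyle}: two clusters in the same cell have the same number of $W$-neighbors in every cell. The \textit{quotient} is the block model whose clusters are the cells, with
\begin{align}
\gamma_A=\sum_{x\in A}\gamma_x,\qquad
K_{AB}=\sum_{x\in A,\,y\in B}\frac{\gamma_x\gamma_y}{\gamma_A\gamma_B}K_{xy}.
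\end{align}

\textit{Color refinement} repeatedly splits each cell according to the sums $\sum_{y\in B}M_{xy}$ over the current cells $B$. It ends in the coarsest equitable partition that refines the initial one.

An automorphism is a permutation of the clusters that preserves $\gamma$ and $K$. A partition is \textit{invariant} if every automorphism permutes its cells. An estimate of a block model is \textit{consistent} if it converges in probability to $(\gamma,cK)$ up to relabeling.

\section{Inference from held-out edges}\label{inference}
Our plan is to color the vertices using most of the edges, and then to examine the colored neighborhoods formed by the remaining edges. Holding out edges is a common device \cite{AS15,HS}. For uncolored neighborhoods, the link with equitable partitions appears in Refs.~\cite{BR,HHL}. Uncolored neighborhoods in a regular model reveal only $c$, but we will see that a weakly informative coloring can make them reveal much more.

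\subsection{Colored trees}
A \textit{colored model} $D=(\gamma,C,\mu)$ consists of cluster fractions, a symmetric matrix with entries in $[0,\bar c]$, and a law $\mu_x$ on the colors $\{0,1\}^q$ for each cluster. Here $\bar c$ is a fixed upper bound on the entries of $cK$. Let $\rho^j(x)$ be the probability under $\mu_x$ that the $j$th bit is $1$.

The model generates a tree. A vertex with label $x$ has a Poisson number of children with label $y$, with mean $C_{xy}\gamma_y$, and it receives an independent color from $\mu_x$. We erase all labels and the color of the root. Let $T_x$ be the law of the result when the root has label $x$, and let $T^D=\sum_x\gamma_xT_x$. The partition $\Pi_D$ puts $x$ and $y$ in the same cell when $T_x=T_y$.

By a \textit{ball} we mean a radius $r$ together with a finite colored rooted tree of depth at most $r$, with the root uncolored. We write $T(b)$ for the probability that the first $r$ generations form the ball $b$. We enumerate the balls and set
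\begin{align}
d(T,T')=\sum_{j\ge1}2^{-j}|T(b_j)-T'(b_j)|. \label{metric}
\end{align}
Let $\cM_k$ be the set of laws $T^D$ of colored models with at most $k$ clusters. It is compact, because $T^D$ is continuous in $D$ and clusters of weight zero can be discarded. We put $d(T,\cM_0)=1$.

\begin{lemma}\label{tree}
For every colored model, the following hold.

(a) The functions $x\mapsto T_x(b)$ span $F(\Pi_D)$.

(b) The partition $\Pi_D$ is equitable, and each function $x\mapsto\sum_yC_{xy}\gamma_y\rho^j(y)$ belongs to $F(\Pi_D)$.

(c) The law $T^D$ determines the quotient of $(\gamma,C)$ by $\Pi_D$ up to relabeling. Moreover, $T^D\in\cM_k$ if and only if $\Pi_D$ has at most $k$ cells.
\end{lemma}

\begin{proof}
Describe each child of the root by its color and the tree below it. Then $T_x$ is the law of a Poisson process with intensity
\begin{align}
\Lambda_x=\sum_yC_{xy}\gamma_y\,\mu_y\otimes T_y. \label{intensity}
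\end{align}
Finitely many Poisson laws with distinct finite intensities are linearly independent (cf.\ Ref.~\cite{Teicher}). To see this, choose a function $0\le h\le1$ whose integrals $\Lambda(h)$ are distinct; a generic combination of indicators has this property. The mean of $\prod_\xi(1-sh(\xi))$, where $\xi$ runs over the points of the process, is $e^{-s\Lambda(h)}$. These functions of $s\in[0,1]$ are linearly independent. Since the balls determine the law, (a) follows.

Write $T_B$ for the common law on the cell $B$. The second marginal of $\Lambda_x$ is $\sum_B(\sum_{y\in B}C_{xy}\gamma_y)T_B$. By linear independence, $T_x$ determines each inner sum, so $\Pi_D$ is equitable. The first marginal of $\Lambda_x$ gives the rest of (b).

Suppose that two models have the same $T^D$. Linear independence, applied to the components of both, shows that they have the same laws $T_A$ with the same weights $\gamma_A$. The preceding paragraph then shows that they have the same $C_{AB}$. In particular, $T^D\in\cM_k$ implies that there are at most $k$ cells.

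Conversely, average Eq.~(\ref{intensity}) over $x\in A$. The symmetry of $C$ and equitability give $\Lambda_A=\sum_BC_{AB}\gamma_B\,\mu_B\otimes T_B$, where $\mu_B$ is the $\gamma$-average of $\mu_y$ over $B$. By induction on the depth, the quotient with color laws $\mu_B$ generates the same tree.
\end{proof}

\subsection{Selection and parameter learning}
The algorithm receives $G$, $q$, $\bar c$, a number of cells $k\le q$, and a fraction $\delta\in(0,1)$.
\begin{enumerate}
\item Put each edge into $G_2$ with probability $\delta$, and into $G_1$ otherwise. From $G_1$ alone, compute a list $\cL$ of vertex sets. Two choices of the list are given in Sec.~\ref{quotient}.
\item Each $q$-tuple $u$ of sets from $\cL$ colors the vertices by membership. Let $\hat T^u(b)$ be the fraction of vertices whose colored neighborhood in $G_2$ is $b$. Select a tuple $\hat u$ that maximizes $d(\hat T^u,\cM_{k-1})$.
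\item Find a colored model with at most $k$ clusters whose law is nearest to $\hat T^{\hat u}$. Return its fractions and its matrix divided by $\delta$.
\end{enumerate}
The neighborhood of radius $r$ consists of the edges with an endpoint at distance less than $r$. Errors of $o(1)$ are allowed in both optimizations.

Let $D_u=(\gamma,\delta cK,\mu^u)$, where $\mu^u_x$ is the empirical law of the colors in $V_x$. We say that random variables $Z_N\ge0$ \textit{stay positive} if $\lim_{\zeta\downarrow0}\liminf_N\Pr(Z_N\ge\zeta)=1$.

\begin{proposition}\label{amplify}
Along a convergent sequence, suppose that $|\cL|\le e^{o(N)}$, that $\dim U(c)\le k$, and that
\begin{align}
\max_u d(T^{D_u},\cM_{k-1})\quad\text{stays positive.} \label{rich}
\end{align}
Then $U(c)=F(\Pi)$ for an equitable partition $\Pi$ with $k$ cells, and the algorithm estimates the quotient by $\Pi$ consistently.
\end{proposition}

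\begin{proof}
Let $S_b^u$ be the set of vertices with neighborhood $b$. We first show that, for each $b$ and $x$,
\begin{align}
\max_u\big|\rho_{S^u_b}(x)-T^{D_u}_x(b)\big|\to0\quad\text{in probability.} \label{uniform}
\end{align}
Changing one pair of $G_2$ changes $S_b^u$ by a number of vertices bounded in terms of $b$. Indeed, an affected vertex is joined to that pair by a path of length less than $r$ whose degrees are bounded by the size of $b$.

We can couple $G_2$ to a graph that has edge probabilities $\delta\omega$ and is independent of $G_1$ given $\sigma$, so that the two differ in $O(1)$ pairs on average. It suffices to treat that graph. Fix $\sigma$ with $|V_x|/N\to\gamma_x$ for all $x$, and fix $u$. The Poisson approximation of the neighborhood shows that the mean of $\rho_{S_b^u}(x)$ is $T_x^{D_u}(b)+o(1)$, uniformly in $u$. The edge-exposure martingale of $|S_b^u\cap V_x|$ has bounded increments and total conditional variance $O(N)$. By Freedman's inequality, a deviation of order $N$ has probability $e^{-\Omega(N)}$. A union bound over the $e^{o(N)}$ tuples gives Eq.~(\ref{uniform}).

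Now take any subsequential limit in law $(D,D')$ of $D_{\hat u}$ and the fitted model. The following statements hold almost surely. By Eqs.~(\ref{rich}) and (\ref{uniform}), $T^D\notin\cM_{k-1}$, so $\Pi_D$ has at least $k$ cells. Each $S_b^{\hat u}$ is an estimator, so Eqs.~(\ref{inU}) and (\ref{uniform}) put the function $x\mapsto T_x^D(b)$ in $U(c)$. Lemma~\ref{tree}(a) gives $F(\Pi_D)\subseteq U(c)$, and the dimensions force equality.

Thus $\Pi_D$ is a deterministic equitable partition with $k$ cells. It follows that $T^D\in\cM_k$ and hence $T^{D'}=T^D$. Since $D'$ has at most $k$ clusters, Lemma~\ref{tree}(c) identifies its fractions and matrix with those of the quotient.
\end{proof}

\section{Detectable quotient}\label{quotient}
We can now describe the visible space.

\begin{theorem}\label{main}
Consider any block model along a convergent sequence, and let $c$ be nonexceptional. There is an invariant equitable partition $\Pi(c)$ such that
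\begin{align}
U(c)=F(\Pi(c)).
\end{align}
That is, $f$ is hidden if and only if it has mean zero on every cell. If $\delta$ is small enough that $U((1-\delta)c)=U(c)$, the quotient by $\Pi(c)$ can be estimated consistently from $G$, $q$, $\bar c$, $\delta$, and the number of cells.
\end{theorem}

The proof needs two lemmas. The first says that two clusters can be told apart only through their neighbors. It deals with the possibility that $K$ is singular.

\begin{lemma}\label{cavity}
If $g=K_{x\cdot}-K_{y\cdot}$ is hidden, then so is $f=1_x/\gamma_x-1_y/\gamma_y$.
\end{lemma}

\begin{proof}
Let $\cF$ consist of the label $\sigma_2$ and the graph with vertex $1$ deleted. It is independent of $\sigma_1$. Draw $\tau$ from the conditional law of the labels given $\cF$, and let $R=(N-1)^{-1}\sum_{i\ge2}g(\sigma_i)g(\tau_i)$. An estimator can guess $\sigma_2$, correctly with probability $1/q$, and output any cluster of $\tau$. Hence
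\begin{align}
\E|R|\le q^2\|g\|_\infty\alpha_N(g,c)+o(1)\to0.
\end{align}

Given $\cF$ and $\sigma_1=x$, vertex $1$ has the neighbor set $I$ with probability
\begin{align*}
\Big(\frac cN\Big)^{|I|}\E\Big[\prod_{i\in I}K_{x\sigma_i}\prod_{i\notin I\cup\{1\}}(1-\omega_{x\sigma_i})\,\Big|\,\cF\Big].
\end{align*}
For fixed $|I|$, the second product tends in probability to $e^{-c(M1)(x)}$. The limit is the same for $y$, because a hidden function has mean zero. The sets of size $m$ have total probability at most $\bar c^{\,m}/m!$. Therefore, the $L^1$ distance between the laws of $(G,\sigma_2)$ given $\sigma_1=x$ and given $\sigma_1=y$ is at most $o(1)+\sum_mc^m\E|\Delta_m|/m!$, where
\begin{align*}
\Delta_m=\E\Big[\prod_{j=1}^mK_{x\sigma_{i_j}}-\prod_{j=1}^mK_{y\sigma_{i_j}}\,\Big|\,\cF,i_1,\dots,i_m\Big]
\end{align*}
and the $i_j$ are independent and uniform in $\{2,\dots,N\}$.

Telescoping writes $\Delta_m$ as $m$ terms, each with one factor $g$. Express the square of such a term using the two copies $\sigma$ and $\tau$, and average over the $i_j$. Its mean is then at most $(\max K)^{2m-2}\E|R|$. Thus the $L^1$ distance tends to zero.

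This distance equals $\E|\E[f(\sigma_1)|G,\sigma_2]|$. Consequently, for every estimator,
\begin{align*}
\E\Big(\sum_{i\in S}f(\sigma_i)\Big)^2\le\sum_{i,j}\E\big|\E[f(\sigma_i)f(\sigma_j)|G]\big|=o(N^2).
\end{align*}
\end{proof}

The optimal estimators for different $f$ depend on the unknown parameters, and they might succeed on disjoint events. A list removes both difficulties.

Consider all parameters $(\gamma',C')$ on a grid of mesh $N^{-2}$ with entries of $C'$ at most $\bar c$, and all $f\in[-1,1]^q$ on the same grid. For each choice, fix a deterministic estimator that is optimal in Eq.~(\ref{alpha}) for the edge probabilities $C'/N$. Apply all of these estimators to all graphs that differ from $G_1$ in at most $N^{2/3}$ pairs. The outputs form the \textit{exhaustive list}, which has size $e^{o(N)}$.

\begin{lemma}\label{list}
Every convergent sequence has a subsequence and a basis of $U((1-\delta)c)$ with the following property. With probability tending to one, each basis vector is within $o(1)$ of the profile of a set in the exhaustive list.
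\end{lemma}

\begin{proof}
The pair $(\sigma,G_1)$ follows the block model with degree $(1-\delta)c$. Rounding its parameters to the grid changes its law by $O(1/N)$ in total variation. For each rational $f\in[-1,1]^q$, the estimator at the nearest grid point is therefore asymptotically optimal. Pass to a subsequence on which the profiles of all these estimators converge in law.

By Eq.~(\ref{inU}), the supports of the limits lie in the visible space. They also span it. Indeed, if $f'\in[-1,1]^q$ is orthogonal to all of them, then $\lim\alpha_N(f)\le\|f-f'\|_\infty$ for every rational $f$, so $f'$ is hidden. Choose the basis from these supports.

Fix a basis vector $\rho$ and $\zeta>0$. The event that the corresponding estimator has a profile within $\zeta$ of $\rho$ has probability bounded below. We enlarge this event, as in the blowing-up lemma \cite{Marton}. Let $H$ be the least number of labels and pairs that must be changed to bring $(\sigma,G_1)$ into it.

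Generate the graph from the labels and one uniform variable per pair. Resampling a pair variable changes an edge with probability $O(1/N)$. Resampling a label changes a number of edges with bounded second moment. The Efron--Stein inequality thus gives $\mathrm{Var}\,H=O(N)$. Since $\Pr(H=0)$ is bounded below, $\E H=O(\sqrt N)$, and $H\le N^{2/3}$ with probability tending to one.

The output on the modified graph is then in the list. Its profile with respect to the true labels is within $\zeta+o(1)$ of $\rho$. Finally, let $\zeta$ decrease slowly to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\delta$ as in the statement, and put $U=U(c)$ and $k=\dim U$. Take a subsequence and a basis from Lemma~\ref{list}.

Consider any colored model $D=(\gamma,\delta cK,\mu)$ for which $\rho^1,\dots,\rho^k$ is this basis. Let $x$ and $y$ lie in one cell of $\Pi_D$. By Lemma~\ref{tree}(b), $K_{x\cdot}-K_{y\cdot}$ is orthogonal to $U$, so it is hidden. By Lemma~\ref{cavity}, every function in $U$ takes equal values at $x$ and $y$. Hence $U\subseteq F(\Pi_D)$, and $T^D\notin\cM_{k-1}$ by Lemma~\ref{tree}(c).

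These models $D$ form a compact set, so $d(T^D,\cM_{k-1})$ is bounded below on a neighborhood of it. Lemma~\ref{list} now gives condition~(\ref{rich}) for the exhaustive list, and Proposition~\ref{amplify} applies. Every subsequence has a further subsequence on which this argument works, so consistency holds along the whole convergent sequence. Automorphisms preserve $\alpha_N$, so the partition is invariant.
\end{proof}

\subsection{A case solvable in polynomial time}
For a regular model, group together the clusters on which all eigenvectors with $c\nu_j^2>1$ agree. For an irregular model, start from a single cell. Let $\Psp(c)$ be the result of color refinement from this initial partition.

\begin{theorem}\label{poly}
(i) In the setting of Theorem~\ref{main}, $\Pi(c)$ refines $\Psp(c)$.

(ii) Suppose that $\Psp(c)$ consists of singletons. In the regular case, let $\delta$ be small enough that $c\nu_j^2>1$ implies $(1-\delta)^2c\nu_j^2>1$. Then a randomized algorithm, given $G$, $q$, $\bar c$, and $\delta$, estimates $(\gamma,cK)$ consistently as $N\to\infty$, in time polynomial in $N$. For a general modular graph, it returns $W$ up to isomorphism with probability tending to one.
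\end{theorem}

The list for this theorem comes from weighted counts of self-avoiding paths, following Refs.~\cite{Massoulie,MNS18,HS}. We combine different path lengths so that any one eigenspace above the threshold can be isolated, whatever its rank or multiplicity.

\begin{lemma}\label{spectral}
For a regular model, a list $\cL$ with the following property can be computed in randomized polynomial time from $G$, $\bar c$, and $\delta$. If $E_\ast$ is the space of mean-zero eigenvectors with eigenvalue $\nu_\ast$, and $(1-\delta)c\nu_\ast^2>1$, then
\begin{align*}
\min_{f\in E_\ast,\ \langle f,f\rangle=1}\ \max_{S\in\cL}|\langle f,\rho_S\rangle|\quad\text{stays positive.}
\end{align*}
\end{lemma}

\begin{proof}
\textit{The matrix.} There is a polynomial $p(z)=\sum_{m\ge1}p_mz^m$ with $p(\nu_\ast)=1$, with $|p(\nu_j)|<1$ for $\nu_j\ne\nu_\ast$, and with
\begin{align}
\sum_m|p_m|c^{-m/2}<(1-\delta)^{(\deg p)/2}. \label{filter}
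\end{align}
A multiple of $z^r\prod_{\nu_j\ne\nu_\ast}(z-\nu_j)$ works for large $r$. The inequalities are strict, so we may take $p$ proportional to an integer polynomial. Let $\ell=\lceil\log N/(\delta\deg p)\rceil$, and write $p(z)^\ell=\sum_ma_mz^m$.

Keep a Poisson number of vertices with mean $n=N-N^{2/3}$, which is possible with probability tending to one. In the Poisson model, the expected number of ordered $v$-tuples of distinct vertices is exactly $n^v$. For a pair $e$, let $Y_e=(N/c)1_{e\in G}-1$. Then
\begin{align*}
\E[Y_e|\sigma]=K_e-1,\qquad \E[Y_e^2|\sigma]\le NK_e/c+1,
\end{align*}
where $K_e$ is the entry at the labels of $e$. Define the symmetric matrix
\begin{align}
X_{ij}=\sum_ma_mn^{-m}\sum_{P}\prod_{e\in P}Y_e, \label{X}
\end{align}
where $P$ runs over the self-avoiding paths of length $m$ from $i$ to $j$. For a unit $f\in E_\ast$, let $w_i=f(\sigma_i)/\sqrt n$. We claim that
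\begin{align}
w^{\top}Xw\to1\text{ in probability},\qquad \E\|X\|_F^2=O(1). \label{moments}
\end{align}

\textit{The moments.} Averaging the labels along a path gives $\E\,w^\top Xw=p(\nu_\ast)^\ell=1$. For the second moment, regard a path as cut into $\ell$ consecutive blocks, a block of length $m$ having weight $p_m$.

Consider two paths whose intersection has $s$ edges and $t$ components. Counting the vertex tuples shows that this pattern carries the factor $n^{-s-t}$ in $\E(w^\top Xw)^2$. The patterns with $t=0$ contribute exactly $1$.

For $t\ge1$, record the block and the offset of both ends of every component in both paths. There are at most $(C\ell)^{4t}$ choices; here and below, $C$ denotes constants independent of $N$. Call a block \textit{mixed} if it contains such an end. At most $8t$ blocks are mixed. Every other block is either \textit{free}, i.e., disjoint from the other path, or entirely \textit{shared}.

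We sum over the lengths of the free blocks before taking absolute values. This does not affect $s$, $t$, or the rest of the pattern. After its interior labels are averaged, a maximal run of $r$ free blocks gives the kernel $\sum_jp(\nu_j)^rf_j(x)f_j(y)$, which is bounded by $1/\min\gamma$. There are at most $2t+2$ runs.

The shared edges form a forest. By regularity, their expected weight times $n^{-s}$ is at most $\kappa^{2s}$, where $\kappa^2=(N/c+1)/n\to1/c$. Assign one factor $\kappa$ per shared edge to each path. Then sum over the remaining block lengths, ignoring the constraint that the two paths must match. Each mixed block contributes at most a constant. Each shared block contributes at most $\eta=(1-\delta)^{(\deg p)/2}<1$ for large $N$, by Eq.~(\ref{filter}).

A choice of ends with $h$ shared blocks therefore contributes at most
\begin{align}
C^tn^{-t}\eta^h \label{pattern}
\end{align}
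in absolute value. The sum over $t\ge1$ is $o(1)$, which proves the first claim. By polarization, it holds uniformly over unit $f\in E_\ast$.

In $\E\|X\|_F^2$, the two paths have the same endpoints, and the bound (\ref{pattern}) is multiplied by $n^2$. If $t=1$, the paths coincide, and the total is at most $Cn\eta^{2\ell}\le C$. If $t=2$, the components are an initial and a final segment. There are then at most $C(h+1)^4$ choices with $h$ shared blocks, and the sum over $h$ converges. The terms with $t\ge3$ total $o(1)$. This proves Eq.~(\ref{moments}).

\textit{Rounding.} We have $|w|\to1$. The eigenvalues of $X$ below $1/2$ contribute at most $1/2+o(1)$ to $w^\top Xw$, and the others sum to at most $2\|X\|_F^2$. Hence any orthonormal eigenbasis contains a vector $v$ with
\begin{align*}
(v\cdot w)^2\ge\frac{1-o(1)}{4\|X\|_F^2}.
\end{align*}
Let $\zeta n$ be the largest value of $|\sum_{i\in S}f(\sigma_i)|$ over the level sets $S=\{i:\pm v_i>s\}$ with $s>0$. Since $|S|\le s^{-2}$,
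\begin{align*}
|v\cdot w|\le\frac2{\sqrt n}\int_0^\infty\!\min\Big(\zeta n,\frac{\|f\|_\infty}{s^2}\Big)ds=4\sqrt{\zeta\|f\|_\infty}.
\end{align*}
So $\zeta$ stays positive, uniformly in $f$. We put all level sets of all vectors of the eigenbasis in the list.

\textit{Computation.} We try every value of $c\le\bar c$ on a grid of mesh $N^{-2}$; the nearest one describes the graph up to $o(1)$ in total variation. We also try every integer polynomial with zero constant term whose degree and coefficients are at most $\log\log N$ in size. The normalization of $p$ does not affect the eigenvectors.

The paths have length at most $L=O(\delta^{-1}\log N)$. For each $m$, the terms of $n^{-m}\sum_P\prod_eY_e$ have absolute values whose expected sum, over all endpoints, is at most $n2^m$. Color coding \cite{AYZ} gives an unbiased estimate of each entry in time $2^LN^{O(1)}$, bounded by $e^{L+1}$ times that absolute sum. Polynomially many repetitions therefore give any inverse polynomial accuracy with probability tending to one. Since $|a_m|\le c^{m/2}$, this determines $X$ within $o(1)$ in Frobenius norm, which suffices for the rounding.
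\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
(i) For an irregular model, the claim follows because $\Pi(c)$ is equitable. For a regular one, $U(c)$ and its orthogonal complement are invariant under $M$, so each eigenspace splits between them. By Lemma~\ref{spectral}, an eigenspace above the threshold contains no nonzero hidden function. It therefore lies in $U(c)$. Thus $\Pi(c)$ is an equitable refinement of the initial partition, and it refines $\Psp(c)$.

(ii) Take $k=q$. For an irregular model, the only equitable partition consists of singletons. By Lemma~\ref{tree}, the list containing just the empty set satisfies condition~(\ref{rich}).

For a regular model, apply Lemma~\ref{spectral} to $G_1$. For each eigenspace $E_\ast$ above the threshold, choose $\dim E_\ast$ sets in turn. At each step, use a unit $f\in E_\ast$ orthogonal to the profiles already chosen for $E_\ast$. The projections of these profiles onto $E_\ast$ have a Gram determinant that stays positive. At most $q$ sets are used in all, so they fit into one tuple.

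Now let $D=(\gamma,\delta cK,\mu)$ have all these determinants at least $\zeta>0$. By Lemma~\ref{tree}(b), $F(\Pi_D)$ is invariant under $M$ and contains the constants and each $M\rho^j$. Since $\nu_\ast\ne0$, it contains the projection of each $\rho^j$ onto $E_\ast$, and hence all of $E_\ast$. So $\Pi_D$ refines $\Psp(c)$ and has $q$ cells. These $D$ form a compact set, and condition~(\ref{rich}) follows. Proposition~\ref{amplify} gives consistency along every convergent sequence, and hence as $N\to\infty$.

There are polynomially many tuples. For the optimizations, we truncate Eq.~(\ref{metric}) and search a grid of colored models, refining both slowly with $N$. Uniform continuity makes the error $o(1)$. Finally, $W$ is obtained by thresholding the estimated entries midway between the largest and the smallest.
\end{proof}

For example, let $W$ be the pentagon and $\epsilon=0$. Its two nontrivial eigenvalues cross their thresholds at $c\approx1.53$ and $c\approx10.47$. Both eigenspaces are visible above the first value. More generally, $F(\Pi)$ has a basis of $0$--$1$ vectors and $W$ is an integer matrix. If $F(\Pi)$ contains the eigenspace of an eigenvalue of $W$, it thus contains the eigenspaces of all its algebraic conjugates, however small they are.

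Refinement can also separate clusters on which all eigenvectors above the threshold agree. Take a regular model with four clusters in which $(1,-1,0,0)$ is the only such eigenvector of mean zero. If $K_{13}\ne K_{14}$, by however little, one round of refinement separates clusters $3$ and $4$, and the whole model is learned.

\subsection{Patterns with a single transition}
We call a model \textit{prime} if it has no invariant equitable partition other than, possibly, the single cell and the singletons.

\begin{theorem}\label{prime}
For a prime model along a convergent sequence, let $c^\ast=\inf\{c:\dim U(c)>1\}$.

(i) If $c>c^\ast$, no nonzero function is hidden, and the algorithm of Theorem~\ref{main} with $k=q$ and small $\delta$ estimates the entire model consistently.

(ii) If $c<c^\ast$, let $Q$ be the law of the uniform random graph with edge probability $c/N$. There is a constant $C$ such that $\Pr(G\in\mathcal A_N)\le\sqrt{CQ(\mathcal A_N)}+o(1)$ for all events $\mathcal A_N$.

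(iii) If the model is irregular, or if it is regular and $c\nu^2>1$, then Theorem~\ref{poly}(ii) applies.
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{main} at a nonexceptional degree between $c^\ast$ and $c$. The visible space there is $\mathbb R^q$. Hence $c$ is nonexceptional and $\Pi(c)$ consists of singletons. For (iii), $\Psp(c)$ is invariant and equitable, and it has more than one cell.

Part (ii) follows by the argument of Refs.~\cite{CO,MSS}, which we include for completeness. At a degree $c'\in(c,c^\ast)$, the partition is a single cell. So the model is regular, and Theorem~\ref{poly}(i) gives $c'\nu^2\le1$. Thus $c\nu^2<1$.

Let $L_\sigma$ be the likelihood ratio against $Q$ given the labels, and let $L$ be its average over $\sigma$. With $R_{jl}=N^{-1}\sum_if_j(\sigma_i)f_l(\tau_i)$,
\begin{align*}
\E_QL_\sigma L_\tau&=\prod_{i<i'}\Big[1+\frac{c\,(K_{\sigma_i\sigma_{i'}}-1)(K_{\tau_i\tau_{i'}}-1)}{N-c}\Big]\\
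&\le C\exp\big(c\nu^2N\|R\|_F^2/2\big).
\end{align*}
Every $f_j$ is hidden, so $R\to0$ in probability for two posterior samples. Fix $\zeta>0$, and let $\Omega$ be the set of graphs on which $\|R\|_F\le\zeta$ has posterior probability at least $1/2$. Then $\Pr(G\in\Omega)\to1$, and
\begin{align*}
\E_Q[L^21_\Omega]\le2C\,\E\big[e^{c\nu^2N\|R\|_F^2/2};\ \|R\|_F\le\zeta\big],
\end{align*}
where $\sigma$ and $\tau$ are now independent samples from the prior.

Here $NR$ is a sum of independent, bounded, centered vectors with identity covariance. Choose $\beta\in(c\nu^2,1)$. For small $\zeta$, Bernstein's inequality on a finite net of directions gives $\Pr(\sqrt N\|R\|_F>s)\le Ce^{-\beta s^2/2}$ for $s\le\zeta\sqrt N$. The last expectation is therefore bounded, and the Cauchy--Schwarz inequality proves (ii).
\end{proof}

In the phase (ii), the noise level cannot be learned either. Resampling each pair from $Q$ with probability $s$ replaces $K$ by $(1-s)K+s11^\top$ and preserves the inequality with the same $C$. For nonconstant $K$, no estimate can then be consistent at more than $C$ values of $s$.

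Primeness is generic, even among regular models. Suppose that a partition has a cell containing $x\ne y$ and another cell $B$. Put $f=1_x/\gamma_x-1_y/\gamma_y$ and $g=1_B-\gamma_B$. Adding a multiple of $fg^\top+gf^\top$ to $K$ preserves regularity and changes $M1_B$ by a nonzero multiple of $f$. Each nontrivial partition is thus equitable only on a proper affine subspace. For fixed $\gamma$, almost every regular $K$ is prime.

Many module graphs are prime as well. These include the graphs with a primitive automorphism group, such as the usual community structure, the Petersen and Paley graphs, and all vertex-transitive graphs of prime order. They also include every $a$-regular $W$ for which $\det(zI-W)/(z-a)$ is irreducible over the rationals, since a nontrivial quotient would supply a factor. For all of them, $W$ is recovered in polynomial time whenever $\epsilon<\epsilon^\ast$. Among irregular patterns, color refinement ends in singletons for a fraction of all graphs on $q$ vertices that tends to one \cite{BES}. Those patterns are recovered for every $c>0$ and $\epsilon<1$.

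Without primeness, intermediate phases do occur. Let $W$ consist of two disjoint complete graphs on $m\ge3$ vertices, without loops, and let $\epsilon=0$. For $c>1$, the division into halves is visible. Each half is a planted $m$-coloring, which is undetectable for $c<2(m-1)\log(m-1)$ by Theorem~1 of Ref.~\cite{Banks}. Between these values, $\Pi(c)$ has exactly two cells.

\section{Summary and Discussion}
We showed that, along convergent sequences and away from finitely many degrees, the visible part of a general modular graph is an equitable quotient of its module graph. This separates two meanings of hierarchy. A sparse cut of $W$ produces a large eigenvalue and makes detection easier, as observed in Ref.~\cite{KK}. A phase in which only a coarse structure is visible requires an exact equitable partition. A long cycle of prime length, for instance, has very sparse cuts but only one transition. For every prime regular pattern, the condition $\epsilon<\epsilon^\ast$ suffices to learn the module graph that BP takes as its input.

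The results are asymptotic. The correlations produced by many rounds of refinement may be very small, and the exponent in the running time grows with $q$, $\bar c$, and $1/\delta$. We have not located the degrees at which $\Pi(c)$ changes, nor shown that they are independent of the convergent sequence. For patterns that are not prime, we have also not shown that the quotient exhausts what can be learned about the parameters. It would be interesting to know whether the graph is contiguous to the model on its visible quotient away from the transitions.

\end{document}
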